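# Hierarchical Bayesian Persuasion: Pivotal Intermediaries and Two Vice Presidents

Claude

*Autonomous unpublished manuscript*

An experiment reaches a decision maker through a chain of intermediaries, each of whom may garble it. Mahzoon (2022) solves this game for two actions when the state is binary, or uniform with linear payoffs. We solve it for two actions with any prior and any bounded utilities. If payoffs are affine in a real state, three intermediaries determine the outcome. With three states, or with three actions, arbitrarily many can be pivotal, which answers Mahzoon's question about non-binary decisions in the negative. Vice presidents nevertheless remain decisive. For any finite action set and atomless prior, two of them, with freely chosen preferences, secure the decision maker's best outcome among those that every player weakly prefers to silence. Further appointments cannot improve on this, and one vice president may achieve nothing. Throughout, the decision maker has a unique best action at the prior, and ties are resolved in favor of obeying and transmitting recommendations.

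## 1 Introduction

A report written by an engineer crosses several desks before it reaches the head of the company. Each manager on the way can blur it, although none can add to it. Which of these managers matter for the final decision? How much can the head gain by choosing the people who report to him directly?

Mahzoon (2022) answers these questions for a binary decision in two environments. In the first the state is binary (his Propositions 4 and 5). In the second it is uniform on an interval and payoff differences are linear (his Proposition 6). In both, a handful of players determine the outcome, and well-chosen vice presidents restore efficiency. He asks whether a handful still suffice when there are more than two actions. We extend this analysis in three ways.

First, we characterize equilibrium in binary-action games with an arbitrary prior and arbitrary bounded utilities (Proposition 1). The nested incentive constraints of the chain reduce to two explicit conditions. With $n$ players, the first player's problem becomes at most $n+1$ linear programs.

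Second, we show how far the conclusion about few pivotal players extends. With two actions and payoffs affine in a real state, three intermediaries determine the outcome under any prior (Corollary 1). With three states and two actions there is no such bound, and there is none with two states and three actions (Proposition 2).

Third, we solve the appointment problem for any finite action set when the prior is atomless (Proposition 3). Every player can withhold all information, so every equilibrium must give her at least her no-information payoff. Two vice presidents attain the receiver's optimum subject to these constraints alone. With two actions one vice president attains it in some equilibrium, while with three actions a single vice president can be useless (Proposition 4). For priors with atoms, the construction still implements every deterministic outcome that meets the constraints and benefits the receiver. For randomized outcomes under such priors we prove only an approximate guarantee, without establishing equilibrium existence (Proposition 5).

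The two vice presidents work together. The one next to the receiver, the *advocate*, wants him to act in certain states. If somebody suppresses a recommendation to act, she makes up for it by issuing the remaining recommendations too often. The player just below her, the *auditor*, prefers silence to wrong recommendations. She foresees the advocate's response and shuts down any report that has been tampered with. Everyone else is left to choose between the intended report and nothing.

**Related Literature.** The framework is that of Kamenica and Gentzkow (2011). The recursion in Section 3 is due to Mahzoon (2022) and, independently, to Arieli, Babichenko and Sandomirskiy (2022). The latter characterize the sender's value for any number of mediators, with constraints that remain recursive. Their Example 4.1 shows that a later mediator can deter garbling by an earlier one. Our constructions build on this effect, which also drives Mahzoon's pivotal player. What we add is an explicit solution of the recursion for two actions and a description of what the effect can implement.

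Mylovanov and Zapechelnyuk (2023) study a single garbling player. In Li and Norman (2021), later senders add information instead of removing it. Bardhi and Guo (2018) study persuasion under a unanimity rule; here unanimity over a single report emerges from the appointments. Under cheap talk, Ivanov (2010) studies the choice of a mediator's bias, and Ambrus, Azevedo and Kamada (2013) study chains.

Sections 2 and 3 describe the game and its equilibria. Section 4 treats binary actions and pivotal players, Section 5 treats vice presidents, and Section 6 concludes. Three proofs are in the appendices.

## 2 Model

There are players $1,\dots,n$ (she) and a receiver $R=n+1$ (he). Players $2,\dots,n$ are the *intermediaries*. The state $\omega$ is drawn from an arbitrary probability space $\Omega$. The receiver chooses from a finite set $\mathcal A$, and the utilities $u_i(\omega,a)$ are bounded and measurable.

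The receiver has a unique best action at the prior, called the *default* and labeled $0$. Subtracting a function of the state changes no incentives, so we normalize $u_i(\omega,0)=0$ for everyone.

An *experiment* $\sigma=(\sigma_s)$ is a finite family of nonnegative measurable functions on $\Omega$ that sum to one. Here $\sigma_s(\omega)$ is the probability of signal $s$. Functions that agree almost surely are identified. We write $\sigma'\preceq\sigma$ if $\sigma'$ is a *garbling* of $\sigma$, meaning that it is obtained by applying a stochastic matrix to the signal of $\sigma$.

Player 1 chooses an experiment. Each intermediary in turn observes the earlier choices, but no realizations, and chooses a garbling of the experiment that reaches her. The receiver observes all choices and the last signal, and takes a best reply.

An *outcome* is an experiment $x=(x_a)_{a\in\mathcal A}$ whose signals recommend actions. It is *deterministic* if every $x_a$ takes values in $\{0,1\}$. Its payoffs and its probability of a non-default action are
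$$U_i(x)=\sum_a \mathbb E[u_i(\omega,a)x_a],\qquad N(x)=1-\mathbb E[x_0].$$
It is *obedient* if $\mathbb E[(u_R(\omega,a)-u_R(\omega,b))x_a]\ge0$ for all $a,b$.

The no-information outcome $\mathbf 0$ always recommends the default and gives everyone zero. Every other obedient outcome is called *informative*. We use two facts repeatedly.

- The outcome $\mathbf 0$ is a garbling of every experiment, and it is the only obedient garbling of itself.
- If $x$ is obedient and $y\preceq x$ is an outcome, then $U_R(y)\le U_R(x)$. In particular, $U_R(x)\ge0$.

## 3 Equilibrium

An *equilibrium* is a subgame perfect equilibrium in pure strategies that satisfies two tie-breaking conventions. They are maintained in all results.

**Assumption 1.** If the last signal names an action that is a best reply, the receiver takes it.

**Assumption 2.** An intermediary forwards her signal unchanged whenever this is optimal. Player 1 induces $\mathbf 0$ only if no informative outcome is optimal for her.

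These are versions of Mahzoon's two assumptions. The first lets the last player resolve the receiver's ties. The rule for intermediaries is also the refinement of Arieli, Babichenko and Sandomirskiy.

Let $\Gamma_{n+1}$ be the set of obedient outcomes. For $i=n,\dots,2$, let
$$\Gamma_i=\{x\in\Gamma_{i+1}: U_i(x)\ge U_i(y)\text{ for all }y\in\Gamma_{i+1}\text{ with }y\preceq x\}.$$
The next lemma is the known recursive characterization. We include a proof under our conventions.

**Lemma 1.** Every equilibrium outcome maximizes $U_1$ on $\Gamma_2$. Conversely, suppose this maximum is attained, and each intermediary's $U_i$ attains a maximum on $\{y\in\Gamma_{i+1}:y\preceq\sigma\}$ for every experiment $\sigma$. Then an equilibrium exists. The equilibrium outcomes are the informative maximizers of $U_1$ on $\Gamma_2$, or $\mathbf 0$ if there are none.

**Proof.** We claim that whenever $\sigma$ reaches $i\ge2$, the final outcome is a garbling of $\sigma$, belongs to $\Gamma_i$, and equals $\sigma$ if $\sigma\in\Gamma_i$. For $i=n+1$ this follows from best replies and Assumption 1.

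If the claim holds for $i+1$, the outcomes that $i$ can bring about are exactly $\{y\in\Gamma_{i+1}:y\preceq\sigma\}$. She obtains a maximizer of $U_i$ on this set, which lies in $\Gamma_i$ by transitivity of garbling. If $\sigma\in\Gamma_i$, forwarding is optimal, so she forwards. This proves the claim. Player 1 can therefore bring about exactly the outcomes in $\Gamma_2$.

For the converse, define strategies backward. Each intermediary forwards if this is optimal and otherwise sends a maximizer. Player 1 sends any maximizer permitted by Assumption 2. ∎

The set of outcomes is weak\* compact, each $U_i$ is continuous, and the outcomes that garble a given $\sigma$ form a compact set. The required maxima thus exist whenever the sets $\Gamma_i$ are closed.

Call an outcome *acceptable* if it is obedient and $U_i(x)\ge0$ for $i=1,\dots,n$. Since $\mathbf 0$ lies in every $\Gamma_i$, an outcome $x\in\Gamma_i$ satisfies $U_j(x)\ge0$ for all $j\ge i$. Every equilibrium outcome is therefore acceptable. Define
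$$v^*=\max\{U_R(x):x\text{ acceptable}\}.\tag{1}$$
However many intermediaries are added to the hierarchy, the receiver's equilibrium payoff cannot exceed $v^*$.

We also need a standard purification result.

**Lemma 2.** Given an outcome $x$ and finitely many bounded measurable functions $\phi$, there is an outcome $x'$ taking finitely many values with $\mathbb E[\phi x'_a]=\mathbb E[\phi x_a]$ for all $\phi$ and $a$. If the prior is atomless, $x'$ can be taken deterministic.

**Proof.** These expectations map the outcomes onto a compact convex set of finite dimension. Each extreme point of this set is the image of an extreme outcome, and extreme outcomes are deterministic. By Carathéodory's theorem, $x'$ can be taken to be a finite mixture of deterministic outcomes. The second statement is the theorem of Dvoretzky, Wald and Wolfowitz (1951). ∎

We apply the lemma to the constant function and the functions $u_i(\cdot,b)$. This preserves all payoffs and the receiver's ranking of actions after each recommendation.

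## 4 Binary-Action Games

### 4.1 Arbitrary Priors and Utilities

Let $\mathcal A=\{0,1\}$ and identify an outcome with $x=x_1:\Omega\to[0,1]$. Write $\mathbf 1$ for the outcome that always recommends action 1, and put
$$d_i=u_i(\cdot,1),\qquad U_i(x)=\mathbb E[d_ix],\qquad D_i=U_i(\mathbf 1).$$
Since $D_R<0$, an outcome is obedient exactly when $U_R(x)\ge0$.

Call $k\in\{2,\dots,n+1\}$ a *blocker* at $x$ if $U_k(x)=0>D_k$. A blocker prefers the default at the prior and is just willing to let $x$ through.

**Proposition 1. (Binary Actions)** For any prior and bounded utilities, $x\in\Gamma_i$ if and only if

- **(a)** $U_j(x)\ge0$ for $j=i,\dots,n+1$; and
- **(b)** for every $j\in\{i,\dots,n\}$ with $U_j(x)<D_j$, some $k>j$ is a blocker at $x$.

An equilibrium exists. Its outcome maximizes $U_1$ over the union of the sets
$$X_k=\{x:\ U_j(x)\ge0\ \ (j\ge2),\quad U_j(x)\ge D_j\ \ (k<j\le n),\quad U_k(x)=0\text{ if }k\ge2\},$$
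where $k$ ranges over $1$ and those indices in $\{2,\dots,n+1\}$ with $D_k<0$.

*A report survives when nobody prefers silence and everyone who would like to inflate it has a blocker above her. Player 1 solves at most $n+1$ linear programs.*

**Proof.** Let $x$ be obedient. Its garblings are $y=sx+b(1-x)$ with $s,b\in[0,1]$. If $b>s$, then
$$U_R(y)=sD_R+(b-s)(D_R-U_R(x))<0.$$
Every obedient garbling therefore has the form
$$y=\lambda x+b\mathbf 1,\qquad \lambda,b\ge0,\quad \lambda+b\le1.\tag{2}$$

We use backward induction on $i$. The case $i=n+1$ is obedience. Assume the result for $i+1$ and take $x\in\Gamma_{i+1}$. If $U_i(x)<0$, then $x\notin\Gamma_i$. If $U_i(x)\ge0$, there are three cases.

- Suppose $U_i(x)\ge D_i$. Then no outcome of the form (2) is better for $i$, so $x\in\Gamma_i$.

- Suppose some $k>i$ is a blocker. A garbling $y\in\Gamma_{i+1}$ satisfies $0\le U_k(y)=bD_k$, so $b=0$. Then $U_i(y)=\lambda U_i(x)\le U_i(x)$, and $x\in\Gamma_i$.

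- Suppose $U_i(x)<D_i$ and no $k>i$ is a blocker. By the induction hypothesis, $U_j(x)\ge D_j$ for $i<j\le n$. These inequalities persist at the garbling $x^t=(1-t)x+t\mathbf 1$. Also $U_j(x^t)\ge0$ for all $j>i$ and small $t>0$. This is clear if $D_j\ge0$, and if $D_j<0$ then $U_j(x)>0$ because $j$ is not a blocker. Thus $x^t\in\Gamma_{i+1}$. Since $U_i(x^t)>U_i(x)$, we have $x\notin\Gamma_i$.

This proves the equivalence. Each $X_k$ satisfies (a) and (b) for $i=2$. Conversely, $x\in\Gamma_2$ belongs to $X_k$, where $k$ is its last blocker, or $k=1$ if it has none. In the same way every $\Gamma_i$ is a finite union of closed sets, so Lemma 1 applies. ∎

### 4.2 How Many Intermediaries Are Pivotal?

Suppose $\omega$ is real and bounded with mean $m$, and $d_j(\omega)=\alpha_j\omega+\beta_j$ for $j=2,\dots,n+1$. This covers every binary-state game. The prior and player 1's utility are otherwise unrestricted.

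If $\alpha_R=0$, only $\mathbf 0$ is obedient. We may therefore assume $\alpha_R>0$, reversing the sign of $\omega$ if needed. Intermediaries with $\alpha_j=\beta_j=0$ play no role in Proposition 1 and are ignored. Let $\omega_j=-\beta_j/\alpha_j$ if $\alpha_j>0$, and $\omega_j=-\infty$ otherwise. Select three agents.

- $P$ is the last of $2,\dots,n+1$ with the largest $\omega_j$.
- $B$ is an intermediary with the smallest $\omega_j$. If this value is $-\infty$, the sets $\{t\in\mathbb R:d_j(t)\ge0\}$ of the tied players are nested, and we take a player whose set is smallest.
- $Q$ has the smallest $\omega_j$ among the intermediaries after $P$.

A condition on a player who does not exist is treated as true. For $x\notin\{\mathbf 0,\mathbf 1\}$, let $m_a$ be the mean of $\omega$ given recommendation $a$.

**Corollary 1.** In this affine setting, $x\notin\{\mathbf 0,\mathbf 1\}$ belongs to $\Gamma_2$ if and only if $m_1\ge\omega_P$, $d_B(m_1)\ge0$, and
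$$m_0\le\omega_B\qquad\text{or}\qquad (m_1=\omega_P\ \text{ and }\ m_0\le\omega_Q).$$
Removing any set of intermediaries other than $P$, $B$ and $Q$ leaves the equilibrium outcomes unchanged.

**Proof.** Condition (a) says that $d_j(m_1)\ge0$ for all $j\ge2$, which reduces to the first two inequalities. Assume these hold. Then $m_1\ge\omega_P\ge\omega_R>m>m_0$.

The inequality $U_j(x)\ge D_j$ means $d_j(m_0)\le0$, and this is equivalent to $m_0\le\omega_j$. Indeed, if $\alpha_j\le0$ then $d_j(m_1)\ge0$ forces $d_j(m_0)>0$, so both statements are false.

A blocker has $d_k(m_1)=0>d_k(m)$, hence $\alpha_k>0$ and $\omega_k=m_1$. So there is no blocker if $m_1>\omega_P$, and $P$ is the last blocker if $m_1=\omega_P$. Condition (b) becomes the displayed alternative, since $\omega_B\le\omega_Q$. Finally, $P$, $B$ and $Q$ remain valid selections after other intermediaries are removed. ∎

These three agents are the counterparts of those in Mahzoon's Proposition 6. One more state, or one more action, destroys the bound.

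**Proposition 2. (Many Pivotal Intermediaries)** For every $k\ge1$ there are

- **(a)** a game with three states, two actions and $2k$ intermediaries, and
- **(b)** a game with two states, three actions and $2k+2$ intermediaries,

each with the following property. An equilibrium exists, and its outcome must be $\mathbf 0$. After any nonempty subset of the first $2k$ intermediaries is removed, an equilibrium exists and every equilibrium outcome is informative.

*The number of intermediaries who individually change the decision cannot be bounded in terms of the numbers of states and actions.*

**Proof.** See Appendix A. ∎

Any function on three real points agrees with a polynomial of degree at most two. Part (a) therefore also shows that Corollary 1 does not extend to quadratic payoffs.

## 5 Vice Presidents

Now let $\mathcal A$ be any finite set. A *vice president* is an intermediary inserted between player $n$ and the receiver. The receiver may choose any bounded utility for her. Acceptability and $v^*$ continue to refer to the original players.

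### 5.1 Two Vice Presidents

Let $g$ be a bounded measurable function such that
$$G:=\mathbb E[g]>0,\qquad \mathbb E[gy_0]\ge0\ \text{ for every obedient }y.\tag{3}$$
The *advocate* for $g$ moves last and receives $g(\omega)$ from every non-default action. Her payoff from an obedient outcome is
$$L(y)=G-\mathbb E[gy_0]\le G.$$
Let $\Gamma_{\rm adv}$ be her set in the recursion.

**Lemma 3.** Every obedient $y$ with $L(y)=G$ belongs to $\Gamma_{\rm adv}$. Every other $y\in\Gamma_{\rm adv}$ has $U_R(y)=0$ and $L(y)\ge0$.

**Proof.** The first statement holds because $G$ bounds her payoff. The inequality $L\ge0$ holds on all of $\Gamma_{\rm adv}$.

Let $y$ be obedient with $L(y)<G$ and $U_R(y)>0$. Some $a\ne0$ has $\mathbb E[u_R(\omega,a)y_a]>0$. Move a small fraction $t>0$ of the default signal into signal $a$. Action $a$ still beats the default after the enlarged signal, so we can relabel that signal with a non-default best reply. The posterior after the remaining default signal is unchanged. Merging signals with the same label preserves obedience. The result is an obedient garbling worth $L(y)+t\,\mathbb E[gy_0]>L(y)$ to the advocate, so $y\notin\Gamma_{\rm adv}$. ∎

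**Proposition 3. (Two Vice Presidents)**

- **(a)** Under any prior, let $x$ be a deterministic obedient outcome with $U_R(x)>0$. There are two vice presidents, whose utilities depend only on $x$, $u_R$ and the prior, with the following property. For every hierarchy below them, an equilibrium exists and its outcome is unique. This outcome is $x$ if $x$ is acceptable, and $\mathbf 0$ otherwise.
- **(b)** Suppose the prior is atomless. For every acceptable $x$ with $U_R(x)>0$, there are two vice presidents under whom an equilibrium exists and every equilibrium gives $1,\dots,n,R$ their payoffs from $x$. In particular, if $v^*>0$, the receiver can secure $v^*$ with an outcome that is Pareto efficient for these agents among obedient outcomes.

*Two appointments turn any hierarchy into a unanimity vote on one report. With an atomless prior, they achieve as much for the receiver as any number of appointments could.*

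**Proof.** (a) Take the advocate for $g=1-x_0$. Condition (3) holds, with $G=N(x)>0$. Since $L(x)=G$, we have $x\in\Gamma_{\rm adv}$.

Put $\kappa=U_R(x)/N(x)>0$ and fix $M>2\sup|u_R|$. Immediately before the advocate, place an auditor with
$$u_{\rm aud}(\omega,a)=u_R(\omega,a)-\kappa-M(1-x_a(\omega)),\qquad a\ne0.$$
Her payoff $\Phi$ satisfies $\Phi(x)=\Phi(\mathbf 0)=0$. We show that $\Phi(y)<0$ for every other $y\in\Gamma_{\rm adv}$. Lemma 3 leaves two cases.

- If $U_R(y)=0$, then $\Phi(y)\le-\kappa N(y)$. This is negative unless $y=\mathbf 0$.

- If $L(y)=G$, then $y$ almost surely avoids the default in the states where $x$ does. In those states, the action prescribed by $x$ is the auditor's strictly best non-default action, by the choice of $M$. In the other states $x$ prescribes the default, which is her strictly best action. Hence $\Phi(y)\le\Phi(x)=0$, with equality only if $y=x$.

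The auditor's set is therefore $\{\mathbf 0,x\}$. Proceeding down the chain, $x$ stays in $\Gamma_i$ exactly as long as each intermediary encountered has $U_j(x)\ge0$.

All the maxima required by Lemma 1 exist. The advocate optimizes over a compact set, $\mathbf 0$ is always optimal for the auditor, and everyone else chooses between at most two outcomes. Lemma 1 now gives the result.

(b) By Lemma 2, replace $x$ with a deterministic acceptable outcome having the same payoffs, and apply (a). For the last statement, choose $x$ to maximize $\sum_{i\le n}U_i$ among the solutions of (1). An obedient Pareto improvement would also solve (1) and would have a larger sum, which is impossible. ∎

**Corollary 2.** Under any prior, let $x^{F}$ be a deterministic outcome that selects a best action for the receiver in each state, and suppose $U_R(x^F)>0$. A single pair of vice presidents implements $x^F$ in every hierarchy whose players all weakly prefer $x^F$ to $\mathbf 0$. In any other hierarchy, no appointments implement it.

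This follows from part (a) and the acceptability of equilibrium outcomes. The receiver can choose the pair without knowing the number, order or preferences of the other players.

### 5.2 Is One Vice President Enough?

**Proposition 4. (One Vice President)**

- **(a)** Suppose there are two actions and $v^*>0$. Under any prior, there is a vice president with whom some equilibrium gives the receiver $v^*$. If a solution of (1) gives player 1 a positive payoff, she can be chosen so that every equilibrium does.
- **(b)** There is a game with three actions, two players and a uniform prior on $[0,1]$ in which two vice presidents secure the receiver's full-information payoff of $1/2$. With at most one vice president, whatever her utility, no equilibrium is informative.

*The number two in Proposition 3 cannot be lowered.*

**Proof.** See Appendix B. ∎

### 5.3 Priors with Atoms

When the prior has atoms, solving (1) may require randomization. Call an obedient outcome *strict* if every non-default recommendation sent with positive probability is the receiver's unique best reply.

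**Proposition 5.** Under any prior, let $x$ be informative, acceptable and strict, and let $\varepsilon>0$. There are two vice presidents such that $\Gamma_2$ contains an informative acceptable outcome and every informative $y\in\Gamma_2$ satisfies $U_R(y)\ge U_R(x)-\varepsilon$. Hence every equilibrium gives the receiver at least $U_R(x)-\varepsilon$.

**Proof.** See Appendix C. ∎

Unlike Proposition 3, this result does not assert that an equilibrium exists when there are more than two actions. We have not shown that the maxima in Lemma 1 are attained for this construction.

## 6 Conclusion

With two actions, the incentives of the whole chain reduce to linear constraints once the last blocker is fixed. Affine payoffs bring the number of relevant intermediaries down to three, but a third state or a third action allows arbitrarily many. The role of vice presidents extends further. Under an atomless prior, two of them remove every loss to the receiver except the loss caused by each player's ability to stay silent.

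Two questions remain. One is whether Proposition 5 can be obtained together with equilibrium existence. The other is what the receiver can achieve with many actions when the vice presidents' utilities must come from a restricted class, such as the affine functions.

## Appendix A: Proof of Proposition 2

Let $M=10k^3$. Both games use three coordinates $(c,\theta,\eta)$ of an outcome, specified below. After player 1 the order of play is
$$s_k,\ e_k,\ s_{k-1},\ e_{k-1},\ \dots,\ s_1,\ e_1,\ s_0.$$
The payoffs are
$$\begin{aligned}
U_1&=\theta-\tfrac34c,\\
U_{s_j}&=\eta-2j\theta+j^2c &&(0\le j\le k),\\
U_{e_j}&=2kc+\theta-(j+\tfrac34)(c+\eta/M) &&(1\le j<k),\\
U_{e_k}&=c-\eta/M.
\end{aligned}$$

**Part (a).** The states $0,1,2$ are equally likely, and $s_0$ is the receiver. Set
$$c=x(0),\qquad \theta=2k\,(x(1)-x(2)),\qquad \eta=M\,(x(0)-x(1)-x(2)).$$
Every linear function of $x$ is the payoff of some utility. The outcome $\mathbf 1$ has coordinates $(1,0,-M)$, so
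$$D_{s_j}=j^2-M<0,\qquad D_{e_j}=2k\ \ (j<k),\qquad D_{e_k}=2.$$
In Proposition 1, only the agents $s_j$ can be blockers. Given (a), condition (b) constrains only the players $e_j$.

*The full hierarchy.* Let $x\in\Gamma_2$ be informative. Then $\eta\ge0$ and $0<c\le1$. Since $U_{e_k}(x)\le1<D_{e_k}$, there is a blocker after $e_k$. Let $s_j$ be the last blocker, so that $j<k$. From
$$0\le U_{s_{j+1}}(x)-U_{s_j}(x)=(2j+1)c-2\theta$$
we get $\theta\le(j+\frac12)c$.

If $j\ge1$, then $U_{e_j}(x)\le2kc-c/4<D_{e_j}$. No blocker follows $e_j$, which contradicts (b). Hence $j=0$ and $U_1(x)\le-c/4<0$. The only equilibrium outcome is $\mathbf 0$.

*After a removal.* Let $j\ge1$ be the smallest index for which $s_j$ or $e_j$ is removed. Consider the point
$$c=1,\qquad\theta=j,\qquad \eta=\begin{cases}j^2&\text{if }s_j\text{ remains},\\ j^2-1&\text{if }s_j\text{ is removed.}\end{cases}\tag{4}$$
Here $0\le\eta/M\le1/(10k)$. The point is an outcome, because $x(1)+x(2)\in[0.9,1]$ and $x(1)-x(2)\in(0,\frac12]$.

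If $s_j$ remains, then $U_{s_i}=(i-j)^2$, and $s_j$ is a blocker. If $s_j$ is removed, then $U_{s_i}=(i-j)^2-1\ge0$ for $i\ne j$, and $s_{j-1}$ is a blocker. Every $e_i$ has a nonnegative payoff, since $\eta/M\le1$ and $(i+\frac34)(1+\eta/M)\le2k$ for $i<k$. So (a) holds.

In both cases, any $e_i$ who comes after the blocker has $i\le j-1$. For her,
$$U_{e_i}-D_{e_i}\ge j-\left(j-\tfrac14\right)\left(1+\tfrac1{10k}\right)\ge\tfrac14-\tfrac1{10}>0.$$
So (b) holds, and the point lies in $\Gamma_2$. It gives player 1 the payoff $j-\frac34>0$, so every equilibrium is informative. Existence follows from Proposition 1.

**Part (b).** The states $1,2$ are equally likely and $\mathcal A=\{0,1,2\}$. A non-default action gives the receiver $1$ if it matches the state and $-2$ otherwise. Now $s_0$ is an intermediary with payoff $\frac{4M}3(U_R-N/4)$. She is followed by the advocate for $g=1$.

Describe an outcome that never uses the default by $\alpha=x_1(1)$ and $\beta=x_2(2)$. On these outcomes set
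$$c=1,\qquad\theta=2k(\alpha+3\beta-3),\qquad\eta=M(2\alpha+2\beta-3).$$
Here $U_R=\frac32(\alpha+\beta)-2$, so the payoff of $s_0$ equals $\eta$. Every affine function of $(\alpha,\beta)$ is the payoff of some utility. Give the other players utilities that produce the payoffs listed above.

Let $T$ be the set of these outcomes with $\eta\ge0$, that is, with $\alpha+\beta\ge\frac32$. They are obedient, because $\alpha\ge2(1-\beta)$ and $\beta\ge2(1-\alpha)$ on $T$.

By Lemma 3, $\Gamma_{\rm adv}$ contains $T$, and each of its members either avoids the default or has $U_R=0$. The payoff of $s_0$ is thus negative on $\Gamma_{\rm adv}\setminus(T\cup\{\mathbf 0\})$. Garbling within $T$ cannot raise it, since garbling cannot raise $U_R$. Her set is therefore $T\cup\{\mathbf 0\}$, and her maxima are attained.

Let $O$ always recommend action 2, and let $O'$ always recommend action 1. Their coordinates are $(1,0,-M)$ and $(1,-4k,-M)$. Define $D_j=U_j(O)$, which gives the same numbers as in part (a). We also have
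$$U_{s_j}(O')\le9k^2-M<0,\qquad U_{e_j}(O')\le D_{e_j}.\tag{5}$$
Suppose $x,y\in T$ and $y\preceq x$, with $y_2=sx_2+bx_1$. The garbling multiplies $\alpha+\beta-1$ by $s-b$, so $s>b$. Thus $y$ is the convex combination $(s-b)x+bO+(1-s)O'$.

We claim that, with or without removals, each $\Gamma_i$ up to that of $s_0$ consists of $\mathbf 0$ and those $x\in T$ that satisfy (a) and (b) of Proposition 1 for the players from $i$ through $s_0$. This holds for $s_0$. For the induction step, take $x\in\Gamma_{i+1}\cap T$. The inequality $U_i(x)\ge0$ is necessary, and given it we have the same three cases as before.

- If $U_i(x)\ge D_i$, then by (5) none of $O$, $O'$ and $\mathbf 0$ is better for $i$. So $x\in\Gamma_i$.
- If a blocker follows $i$, her payoff is negative at both $O$ and $O'$. The only garblings of $x$ in $\Gamma_{i+1}$ are then $x$ and $\mathbf 0$, so $x\in\Gamma_i$.
- Otherwise $s_0$ is not a blocker, so $(1-t)x+tO\in T$ for small $t>0$. This outcome lies in $\Gamma_{i+1}$ by the calculation in Proposition 1, and $i$ strictly prefers it. So $x\notin\Gamma_i$.

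This proves the claim. The sets obtained are closed, so an equilibrium exists. The point (4) belongs to $T$, with
$$\alpha=\tfrac34-\tfrac j{4k}+\tfrac{3\eta}{4M},\qquad \beta=\tfrac34+\tfrac j{4k}-\tfrac{\eta}{4M}.$$
Both payoff calculations of part (a) now apply with $c=1$. ∎

## Appendix B: Proof of Proposition 4

**Part (a).** Let $x$ solve (1), with $U_1(x)>0$ if possible. By Lemma 2, assume that $x$ takes finitely many values. We first find a bounded $h$ such that
$$\mathbb E[hx]=0,\qquad \mathbb E[h]>0,\qquad \mathbb E[hy]\ge0\ \text{ for all acceptable }y.$$
If $x$ vanishes with positive probability, take the indicator of $\{x=0\}$. Otherwise $x-t\mathbf 1$ is an outcome for small $t>0$, and the receiver strictly prefers it to $x$. It cannot be acceptable, so some player has $U_i(x)=0<D_i$. Take $h=d_i$.

Appoint a vice president $V$ with
$$d_V=U_1(x)\,d_R-v^*d_1-Mh,$$
where $M>0$ is large enough that $D_V<0$. Since $U_V(x)=0$, she is a blocker at $x$. Proposition 1 gives $x\in\Gamma_2$.

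Any $y\in\Gamma_2$ with $U_1(y)\ge0$ is acceptable and has $U_V(y)\ge0$. Therefore
$$v^*U_1(y)\le U_1(x)U_R(y)\le U_1(x)v^*.$$
So $x$ is an informative maximizer of $U_1$ on $\Gamma_2$, and hence an equilibrium outcome. If $U_1(x)>0$, the same inequalities force $U_R(y)=v^*$ for every maximizer $y$.

**Part (b).** Let $\mathcal A=\{0,1,2\}$, $I_1=[0,\frac14]$ and $I_2=[\frac34,1]$. Action $a\in\{1,2\}$ gives the receiver $1$ on $I_a$ and $-2$ elsewhere. In every state it gives player $a$ the payoff $2$ and the other player $-1$.

Full information gives each player $1/4$ and the receiver $1/2$. By Corollary 2, two vice presidents implement it.

Now appoint a single vice president, player 3. Having none is equivalent to giving her zero utility. We show that no $x\in\Gamma_2$ recommends action 1. Player 1 then gets a negative payoff from every informative outcome in $\Gamma_2$, which proves the result.

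An obedient recommendation of $a\ne0$ puts probability at least $2/3$ on $I_a$, so it is sent with probability at most $3/8$. Conditional on its not being sent, each of $I_1$ and $I_2$ has probability at most $2/5$, and the default is uniquely optimal. Hence merging either non-default recommendation into the default always preserves obedience.

Suppose $x\in\Gamma_3$ recommends action 1 with positive probability. Player 3 could merge recommendation 2 into the default, so
$$\gamma:=\mathbb E[u_3(\omega,2)x_2]\ge0.$$
Let $z$ be obtained from $x$ by merging recommendation 1 into the default. Neither signal of $z$ puts more than $2/5$ on $I_1$, so no obedient garbling of $z$ recommends action 1. The obedient garblings of $z$ recommend action 2 with probability $sx_2+b(1-x_2)$, subject to $s\rho+b\rho'\ge0$, where
$$\rho=\mathbb E[u_R(\omega,2)x_2]\ge0,\qquad \rho'=-\tfrac54-\rho.$$
This constraint implies $b\le s$.

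Let $w$ be player 3's best obedient garbling of $z$, taking $w=z$ if $z$ is optimal. We claim that $w_2\ge x_2$. This is clear if $w=z$. Otherwise $U_3(w)>\gamma\ge0$, so $s>0$. If $s<1$, replacing $(s,b)$ with $(1,b/s)$ preserves obedience and strictly raises her payoff. Hence $s=1$, which proves the claim.

By its optimality, $w\in\Gamma_3$. Also $w\preceq x$, and
$$U_2(w)\ge2\mathbb E[x_2]>2\mathbb E[x_2]-\mathbb E[x_1]=U_2(x).$$
Thus $x\notin\Gamma_2$. ∎

## Appendix C: Proof of Proposition 5

By Lemma 2, assume that $x$ takes finitely many values. Multiply all $x_a$ with $a\ne0$ by a common $\lambda\ge1$, and assign the remaining probability to the default. Let $z$ be the result for the largest $\lambda$ that yields an obedient outcome. Such a $\lambda$ exists because $x\ne\mathbf 0$. The outcome $z$ is acceptable and strict, and $U_R(z)\ge U_R(x)>0$.

If $z_0$ vanishes with positive probability, let $g$ be the indicator of $\{z_0=0\}$. Otherwise $z_0$ is bounded away from zero, and maximality of $\lambda$ gives an action $b\ne0$ with $\mathbb E[u_R(\omega,b)z_0]=0$. In that case let $g=-u_R(\cdot,b)$. In both cases (3) holds and $L(z)=G$. Appoint the advocate for $g$, so that $z\in\Gamma_{\rm adv}$.

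Let $W=U_R-\delta N$ with $0<\delta\le\varepsilon$. This is the payoff of a receiver who pays $\delta$ for any non-default action. Take $\delta$ small enough that $W(z)>0$ and that every recommendation sent by $z$ is this modified receiver's unique best reply. For non-default recommendations this is possible by strictness. For the default it follows from obedience. Then
$$W(y)<W(z)\quad\text{for every outcome }y\preceq z\text{ with }y\ne z.\tag{6}$$

Before the advocate, place an auditor with payoff
$$\Phi=W-\frac{W(z)}{G}\,L.$$
Then $\Phi(z)=0$. By Lemma 3, an informative $y\in\Gamma_{\rm adv}$ with $L(y)<G$ has $\Phi(y)\le-\delta N(y)<0$. Every informative $y\in\Gamma_{\rm adv}$ with $\Phi(y)\ge0$ therefore has $L(y)=G$, and so
$$U_R(y)\ge W(y)\ge W(z)\ge U_R(x)-\varepsilon.\tag{7}$$
In particular, this holds for every informative $y\in\Gamma_2$.

By (6) and (7), the only garblings of $z$ in $\Gamma_{\rm adv}$ with $\Phi\ge0$ are $z$ and $\mathbf 0$. Hence $z$ lies in the auditor's set, and its only other garbling in that set is $\mathbf 0$. Since $z$ is acceptable, backward induction gives $z\in\Gamma_2$. Player 1 can induce $z$ and weakly prefers it to $\mathbf 0$. By Assumption 2, every equilibrium is informative, and (7) applies to it. ∎
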